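# Weisfeiler and Leman Travel Light: Linear-Size Graph Transformations on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jogl, Thiessen, and Gärtner showed that the Weisfeiler-Leman test (WL) on a suitably transformed graph is at least as expressive as cellular, subgraph, and higher-order message passing. Their transformations, like later ones, create a vertex for every object that the simulated algorithm colours. For rings of length at most $k$ this can mean $\Omega(n^{\lfloor k/2\rfloor})$ vertices, even at treewidth two. We show that these objects need not be represented. We give an isomorphism-invariant transformation that makes WL more expressive than cellular WL with ring or clique lifts. For every fixed $k$, its size and construction time are $O(n)$ on every class of bounded expansion and $O(n^{1+\varepsilon})$ on every nowhere dense class. A second transformation achieves the same bounds for any fixed number of iterations of DSS-WL with the standard policies and of δ-$k$-WL. Finally, we prove that nowhere denseness is the exact limit. On every other subgraph-closed class, an invariant transformation that does not inspect the features needs $n^{\Omega(k)}$ vertices to match cellular WL.

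**Keywords:** Graph Neural Networks · Weisfeiler Leman · Expressiveness · Sparse Graphs.

## 1 Introduction

Message passing graph neural networks (GNNs) distinguish no more graphs than WL, and suitable GNNs match it [27]. Stronger architectures pass messages between other objects: cells in CW Networks [6], vertices of subgraphs in Equivariant Subgraph Aggregation Networks [5], and tuples in δ-$k$-GNNs [19]. The corresponding tests are CWL, DSS-WL, and δ-$k$-WL. Jogl, Thiessen, and Gärtner [15] proved that each can be replaced by a graph transformation followed by WL, with no loss of expressiveness.

This removes the need for special message passing, but it keeps the cost. Every cell, subgraph vertex, or tuple becomes a vertex, so a sparse input can turn into a graph whose size is a polynomial of high degree. We ask when the same guarantee is available from a graph that is hardly larger than the input.

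**Contributions.** *Hub encoding* (Section 4) strengthens the cell encoding theorem [15, Theorem 1] for complexes obtained by lifting cycles and cliques. Its guarantee holds on all graphs and for any number of iterations, and it never enumerates the cycles. *Splitter encoding* (Section 5) captures counting logic of any fixed quantifier rank. It thus improves on [15, Theorems 2 and 3] for networks of fixed depth and the standard subgraph policies. Table 1 compares the sizes. In Section 6 we prove an unconditional converse: among subgraph-closed classes, CWL can be simulated with a size exponent independent of $k$ exactly on the nowhere dense ones.

**Table 1.** Size of the transformed graph, for fixed $k$, $t$, and $\varepsilon>0$. The lower bounds in the second column hold already at treewidth two.

| Simulated test | Encodings of [15] | Here: bounded expansion | Here: nowhere dense |
|---|---|---|---|
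| CWL, rings of length $\le k$, all iterations | $\Omega(n^{\lfloor k/2\rfloor})$ | $O(n)$ | $O(n^{1+\varepsilon})$ |
| DSS-WL, 3-ego-networks, $t$ iterations | $\Omega(n^2)$ | $O(n)$ | $O(n^{1+\varepsilon})$ |
| δ-$k$-WL, $t$ iterations | $\Omega(n^k)$ | $O(n)$ | $O(n^{1+\varepsilon})$ |

## 2 Related Work

The closest work is [15] and its successor [16], which derives simulating transformations for a broad family of architectures. Veličković [26] advocated the same view. These constructions reproduce the objects and messages of the simulated algorithm, so they are at least as large as its state. Like the weak simulations of [16], ours spend several iterations per simulated iteration. Adding pattern counts as features [2] keeps the graph small. However, those counts are taken once, while CWL aggregates over newly coloured cycles in every iteration.

A second line of work counts patterns in sparse graphs in almost linear time [4, 10, 20, 23]. Toruńczyk [25] compiles weighted counting queries into linear-size circuits on classes of bounded expansion. Such methods choose vertex orders, orientations, or colourings. This is harmless when the output is a count. In a graph transformation it would let WL separate isomorphic inputs, so we must avoid all such choices.

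We borrow several ideas. Our covers are an invariant version of the sparse neighbourhood covers of Grohe, Kreutzer, and Siebertz [13]. We build them by a doubling process in the spirit of fraternal augmentations [20], using the simultaneous peeling of Barenboim and Elkin [3]. Reidl and Sullivan [23] count patterns through elimination trees and weak reachability, and the link between WL and tree homomorphisms is due to Dvořák [9]. Recursion along the splitter game comes from [13]. Ohlmann et al. [22] proved that this game has boundedly many optimal moves, and a constructive proof appears in [11]. Our lower bound adapts the support method for symmetric circuits [1] and uses a theorem of Neuen [21].

## 3 Background

Input graphs are finite and simple, with $n$ vertices, $m$ edges, and vertex features $\lambda$. The *size* of a graph is its number of vertices plus edges. A test is *at least as expressive* as another if it separates all pairs that the other separates, and *more expressive* if it also separates a further pair. We write $\chi^t$ for the WL colouring after $t$ iterations. One quantity *determines* another if the second is a function of the first, with the same function for all inputs. Hidden constants may depend on the graph class and on fixed parameters such as $k$ and $\varepsilon$.

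Transformed graphs may have directed labelled edges, including loops and parallel edges. WL sends messages both ways along them and records label and direction. To obtain an ordinary graph, replace each edge by a path with two inner vertices that carry its label and the marks "tail" and "head". This costs a constant factor in size and a factor of three in iterations.

As observed in [15], an unrestricted transformation could simply run the simulated test and output the result. We exclude this by hiding the features from the transformation.

**Definition 1 (Structural Transformation).** *A structural transformation maps each graph $G$, given without features, to a labelled graph $T(G)$ with $V(G)\subseteq V(T(G))$. Every isomorphism $G\to H$ must extend to a label-preserving isomorphism $T(G)\to T(H)$. Before WL is run, $\lambda(v)$ is appended to the label of each $v\in V(G)$.*

Cell encoding is structural. The other encodings of [15] become structural once copied features are replaced by edges to the original vertices.

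For a *level function* $\ell:V(G)\to\mathbb Z$, let $W_r^\ell(v)$ be the set of vertices $u$ joined to $v$ by a path of length at most $r$ on which no level is smaller than $\ell(u)$. The *weak colouring number* $\mathrm{wcol}_r(G)$ is the minimum of $\max_v|W^\ell_r(v)|$ over all injective $\ell$. It does not increase when passing to a subgraph. We take the following characterisations [20, 28] as definitions.

- A class has *bounded expansion* if $\mathrm{wcol}_r$ is bounded on it for every $r$.
- A class is *nowhere dense* if, for all $r$ and $\varepsilon>0$, the $n$-vertex subgraphs of its members have $\mathrm{wcol}_r=O(n^\varepsilon)$.

Every class that excludes a minor or a topological minor has bounded expansion. Let $N_r^U(v)$ denote the ball of radius $r$ around $v$ in $G[U]$. Both of our encodings rest on the following lemma, proved in Appendix A.

**Lemma 1 (Canonical Covers).** *Fix $r\ge1$ and let $p=\mathrm{wcol}_{8r^2}(G)^{4r}$. In time $O((n+m)p^2)$ one can compute sets $X_b\subseteq V(G)$, for $b\in V(G)$, and a level function $\ell$. Both commute with isomorphisms, and:*

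- *(a) $b\in X_b$ and $X_b=N^{X_b}_{6r^2}(b)$;*
- *(b) every vertex lies in $X_b$ for at most $p$ vertices $b$;*
- *(c) every ball of radius $r$ in $G$ is contained in some $X_b$;*
- *(d) $|W_r^\ell(v)|\le 2p^2$ for every $v$.*

## 4 Hub Encoding

A sparse graph can have many short cycles, but they are assembled from pieces that meet in few tuples of vertices. Hub encoding represents these tuples and leaves the assembly to WL.

### 4.1 CW Networks and Motif Refinement

Fix $k\ge3$. A *$k$-lift* is specified by numbers $k_1,k_2,k_3\le k$. Its cells are the vertices, the edges, the cliques with at most $k_1$ vertices, the induced cycles of length at most $k_2$, and the cycles of length at most $k_3$. We regard triangles as cliques. This covers the clique and cycle lifts of [6] and their combinations. In particular it covers $k$-IC, which lifts the induced cycles of length at most $k$ and underlies the cellular ring encoding of [15].

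The boundary of a clique consists of its facets, and that of a cycle consists of its edges. CWL starts with the features on the vertices. The initial colour of any other cell may depend on its dimension and on the multiset of features of its vertices. The new colour of a cell consists of:

- its old colour;
- the multiset of colours on its boundary;
- the multiset of pairs (colour of $e$, colour of $d$), where $d$ is a cell whose boundary contains both the given cell and the cell $e$.

We simulate a more general test, similar to the template refinements of [18]. A *motif* is a tuple of at most $k$ distinct vertices that induce a connected subgraph. It is an *ordered clique* if its entries are pairwise adjacent. For a $j$-tuple $x$ and an injection $\sigma:[i]\to[j]$ with $i\ge 1$, put $x\circ\sigma=(x_{\sigma(1)},\dots,x_{\sigma(i)})$.

*Motif refinement* colours each ordered clique $u$, starting with the tuple $c^0(u)$ of its features. The *type* $\mathrm{tp}^t(x)$ of a motif records its length, which positions are adjacent, and $c^t(x\circ\sigma)$ for each $\sigma$ such that $x\circ\sigma$ is an ordered clique. The update is
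$$c^{t+1}(u)=\{\!\{\mathrm{tp}^t(x)\mid x\text{ is a motif with prefix }u\}\!\}.$$
Since $u$ is the only shortest such motif, $c^{t+1}(u)$ determines $\mathrm{tp}^t(u)$ and hence $c^t(u)$.

### 4.2 Graph Transformation

**Definition 2 (Hub Encoding).** *Take $\ell$ from Lemma 1 with $r=k$, and call $W(v)=W_k^\ell(v)$ the set of hubs of $v$. The hub encoding of $G$ has the vertex set*
$$\bigcup_{v\in V(G)}\ \bigcup_{j=1}^k W(v)^j,$$
*where 1-tuples are identified with the vertices of $G$. For each $j$-tuple $x$ and each injection $\sigma:[i]\to[j]$, there is an edge from $x$ to $x\circ\sigma$ with label $(i,j,\sigma)$. The label of $x$ records its length and, for every two positions, whether the entries are equal, whether they are adjacent, and how their levels compare.*

**Theorem 1.** *Let $k\ge3$ and $w=\mathrm{wcol}_{8k^2}(G)$.*

1. *Hub encoding is structural, has size $O(\min\{n^k,\,nw^{8k^2}\})$, and can be computed in time $O(nw^{8k^2})$.*
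2. *For every ordered clique $u$ and all $t\ge0$, the colour $\chi^{1+2kt}(u)$ in the hub encoding determines $c^t(u)$.*
3. *WL on the hub encoding is more expressive than CWL with any $k$-lift.*

The algorithm needs to know neither $w$ nor a class containing $G$.

*Proof Sketch.* (Full proof in Appendix B.) Inclusion-exclusion turns the number of motifs of a given type into weighted counts of connected patterns. The levels assign a unique elimination tree to each occurrence of a pattern. Every bag of the resulting tree decomposition is mapped into the hubs of one vertex. Hence we only have to count weighted trees of depth at most $2k$ in the encoding, which WL does in $2k$ iterations. □

### 4.3 Sparse Classes

Inserting the bounds on $w$ gives our main result.

**Corollary 1.** *For every $k\ge3$ there is a structural transformation that makes WL more expressive than CWL with any $k$-lift. Its size and construction time are $O(n)$ on every class of bounded expansion, and $O(n^{1+\varepsilon})$ for all $\varepsilon>0$ on every nowhere dense class.*

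For comparison, let $k\ge6$ and $j=\lfloor k/2\rfloor$. Replace each edge of a $j$-cycle by $a$ paths of length two. The result has treewidth two, $j(a+1)$ vertices, and $a^j$ induced cycles of length $2j$. Its cellular ring encoding therefore has $\Omega(n^{\lfloor k/2\rfloor})$ vertices.

## 5 Splitter Encoding

Subgraph and higher-order networks nest aggregations while several vertices are held fixed. To simulate them we count patterns of unbounded size, which calls for a different construction.

### 5.1 Subgraph and Higher-Order Networks

DSS-WL [5] colours pairs $(v,S)$, where $S$ is a subgraph selected by a policy and $v\in V(S)$. An iteration aggregates over the neighbours of $v$ in $S$, over the copies of $v$, and, for each neighbour of $v$ in $G$, over the copies of that neighbour. The output is the multiset of colour histograms of the subgraphs. The *standard policies* are vertex deletion, edge deletion, and ego-networks of a fixed radius, with or without a marked root.

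The test δ-$k$-WL [19] colours $k$-tuples, initially by isomorphism type. For each position it aggregates over all replacements of that entry, noting whether the old and new entries are adjacent.

Let $\mathsf C_q$ be first-order logic with counting quantifiers, restricted to quantifier rank $q$. Grohe [12, Theorem 1.1] proved that two vertex-coloured graphs satisfy the same $\mathsf C_q$-sentences if and only if every vertex-coloured graph of treedepth at most $q$ has equally many homomorphisms into both.

### 5.2 Graph Transformation

Fix $q\ge1$ and put $r=2^q$ and $\rho=6r^2$. The *rank* of a set $U\subseteq V(G)$ is given by $\mathrm{rk}(\emptyset)=0$ and
$$\mathrm{rk}(U)=1+\max_{v\in U}\ \min_{z\in N^U_\rho(v)}\mathrm{rk}\big(N^U_\rho(v)\setminus\{z\}\big).$$
The rank of $G$ is $\mathrm{rk}(V(G))$. It is the length of the radius-$\rho$ splitter game, and it is bounded on every nowhere dense class ([13, Theorem 4.2]; see [22] for this form of the game). Call $z\in U$ *critical* for $U$ if $\mathrm{rk}(U\setminus\{z\})<\mathrm{rk}(U)$.

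**Definition 3 (Splitter Encoding).** *Build a rooted tree whose nodes $\alpha$ carry sets $U_\alpha\subseteq X_\alpha$. At the root both sets are $V(G)$. If $U_\alpha\neq\emptyset$, apply Lemma 1 to $G[U_\alpha]$. For each $b\in U_\alpha$ and each $z$ that is critical for $X_b$, add a child $\beta$ with*
$$X_\beta=X_b,\qquad z_\beta=z,\qquad U_\beta=X_b\setminus\{z\}.$$

*The encoding has a vertex $\alpha$ for each tree node, adjacent to one vertex $(\alpha,v)$ for each $v\in X_\alpha$. The pairs at the root are identified with $V(G)$. If $\beta$ is a child of $\alpha$ and $v\in X_\beta$, then $(\beta,v)$ is adjacent to $(\alpha,v)$.*

*Labels record the depth and whether the vertex is a node or a pair. The label of $(\beta,v)$ also records whether $v=z_\beta$, whether $v$ is adjacent to $z_\beta$, and whether $N_r^{U_\alpha}(v)\subseteq X_\beta$. In the last case $(\beta,v)$ is called interior.*

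**Theorem 2.** *Splitter encoding is structural. Its size and construction time are $O(n)$ on every class of bounded expansion and $O(n^{1+\varepsilon})$ on every nowhere dense class. If two graphs have rank at most $s$, and $4s$ iterations of WL do not distinguish their encodings, then they satisfy the same $\mathsf C_q$-sentences.*

*Proof Sketch.* (Full proof in Appendix C.) The tree has bounded depth, and each level is larger than the previous one by a factor of $O(p)$. A connected pattern of treedepth at most $q$ that is rooted at an interior vertex is mapped into $X_\beta$. Removing the pattern vertices mapped to $z_\beta$ leaves components, which are counted independently one level further down. □

**Corollary 2.** *For all $k$ and $t$ and every standard policy there is a $q$ such that WL on the splitter encoding is at least as expressive as $t$ iterations of δ-$k$-WL and as $t$ iterations of DSS-WL.*

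## 6 Limits of Structural Transformations

The following bound places no restriction on the time needed to compute the transformation, on its labels, or on the number of WL iterations.

**Theorem 3.** *Let $\mathcal C$ be closed under subgraphs and not nowhere dense. There is a $c>0$ such that the following holds for all sufficiently large $k$. Suppose a structural transformation $T$ makes WL at least as expressive as CWL with $k$-IC on the graphs of $\mathcal C$ with binary features. Then $|V(T(G))|\ge|V(G)|^{ck}$ for infinitely many $G\in\mathcal C$.*

*Proof Sketch.* (Full proof in Appendix D.) The class contains subdivided cliques, whose features can encode any graph $J$. CWL counts the cycles of $J$ up to length $\Theta(k)$. By symmetry, each vertex of a small transformed graph depends on few branch vertices. WL then learns no more about $J$ than counting logic with few variables does, and that logic cannot count these cycles. □

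Corollary 1 and Theorem 3 give a dichotomy.

**Corollary 3.** *Let $\mathcal C$ be closed under subgraphs. Consider structural transformations that make WL at least as expressive as CWL with $k$-IC on $\mathcal C$. The following are equivalent.*

1. *$\mathcal C$ is nowhere dense.*
2. *For all $k$ and $\varepsilon>0$ there is such a transformation of size $O(n^{1+\varepsilon})$.*
3. *For some $d$ and all $k$ there is such a transformation with $O(n^d)$ vertices.*

## 7 Conclusion

A graph transformation can be much smaller than the algorithm it simulates. For cellular message passing, linear size suffices under bounded expansion. Among subgraph-closed classes, almost linear size suffices exactly on the nowhere dense ones.

Our results are asymptotic. The constants grow quickly with $k$ and $q$, and we have run no experiments. The saving concerns lifted graphs: when an arbitrary cell complex is itself the input, cell encoding is already linear in its cells and adjacencies. For DSS-WL and δ-$k$-WL, the number of iterations must be fixed before the graph is transformed, which [15] does not require. Finding constants small enough for practical use remains open.

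## References

1. Anderson, M., Dawar, A.: On symmetric circuits and fixed-point logics. Theory Comput. Syst. (2017)
2. Barceló, P., Geerts, F., Reutter, J., Ryschkov, M.: Graph neural networks with local graph parameters. In: NeurIPS (2021)
3. Barenboim, L., Elkin, M.: Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. Distrib. Comput. (2010)
4. van Bergerem, S., Schweikardt, N.: Counting on nowhere dense classes. arXiv:2609.18875 (2026)
5. Bevilacqua, B., et al.: Equivariant subgraph aggregation networks. In: ICLR (2022)
6. Bodnar, C., et al.: Weisfeiler and Lehman go cellular: CW networks. In: NeurIPS (2021)
7. Cai, J., Fürer, M., Immerman, N.: An optimal lower bound on the number of variables for graph identification. Combinatorica (1992)
8. Dixon, J.D., Mortimer, B.: Permutation Groups. Springer (1996)
9. Dvořák, Z.: On recognizing graphs by numbers of homomorphisms. J. Graph Theory (2010)
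10. Dvořák, Z., Král', D., Thomas, R.: Testing first-order properties for subclasses of sparse graphs. J. ACM (2013)
11. Fuchser, J., Mählmann, N., Siebertz, S.: A note on constructive canonical splitter strategies in nowhere dense graph classes. Preprint (2025)
12. Grohe, M.: Counting bounded tree depth homomorphisms. In: LICS (2020), arXiv:2003.08164
13. Grohe, M., Kreutzer, S., Siebertz, S.: Deciding first-order properties of nowhere dense graphs. J. ACM (2017), arXiv:1311.3899
14. Grohe, M., Marx, D.: On tree width, bramble size, and expansion. J. Comb. Theory B (2009)
15. Jogl, F., Thiessen, M., Gärtner, T.: Weisfeiler and Leman return with graph transformations (2022)
16. Jogl, F., Thiessen, M., Gärtner, T.: Expressivity-preserving GNN simulation. In: NeurIPS (2023)
17. Kazana, W., Segoufin, L.: Enumeration of first-order queries on classes of structures with bounded expansion. In: PODS (2013)
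18. Luo, H., Virtema, J.: Unifying approach to uniform expressivity of graph neural networks. arXiv:2602.18409 (2026)
19. Morris, C., Rattan, G., Mutzel, P.: Weisfeiler and Leman go sparse: Towards scalable higher-order graph embeddings. In: NeurIPS (2020)
20. Nešetřil, J., Ossona de Mendez, P.: Sparsity: Graphs, Structures, and Algorithms. Springer (2012)
21. Neuen, D.: Homomorphism-distinguishing closedness for graphs of bounded tree-width. arXiv:2304.07011 (2023)
22. Ohlmann, P., Pilipczuk, M., Przybyszewski, W., Toruńczyk, S.: Canonical decompositions in monadically stable and bounded shrubdepth graph classes. arXiv:2303.01473 (2023)
23. Reidl, F., Sullivan, B.D.: A color-avoiding approach to subgraph counting in bounded expansion classes. Algorithmica (2023)
24. Schweikardt, N., Segoufin, L., Vigny, A.: Enumeration for FO queries over nowhere dense graphs. J. ACM (2022)
25. Toruńczyk, S.: Aggregate queries on sparse databases. In: PODS (2020)
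26. Veličković, P.: Message passing all the way up. In: ICLR Workshop on Geometrical and Topological Representation Learning (2022)
27. Xu, K., Hu, W., Leskovec, J., Jegelka, S.: How powerful are graph neural networks? In: ICLR (2019)
28. Zhu, X.: Colouring graphs with bounded generalized colouring number. Discrete Math. (2009)

## A Proof for Canonical Covers

*Proof of Lemma 1.* We first define how to *peel* a graph $H$ of degeneracy $d$. In each round, simultaneously delete all vertices with at most $d$ remaining neighbours. Put $\ell_H(a)=-i$ if $a$ is deleted in round $i$. Let $H^\downarrow(a)$ consist of $a$ and its neighbours $b$ with $\ell_H(b)\le\ell_H(a)$. Then $|H^\downarrow(a)|\le d+1$. Computing $d$ and peeling take linear time and commute with isomorphisms.

Let $X^0_a=\{a\}$. Given the sets $X^i_a$, let $H_i$ be the graph on $V(G)$ that joins distinct $a,b$ when $X^i_a$ and $X^i_b$ intersect or are connected by an edge of $G$. Define
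$$X_b^{i+1}=\bigcup\{X^i_a\mid b\in H_i^\downarrow(a)\}\ \supseteq X^i_b.$$
Let $I=\lceil\log_2(r+1)\rceil$, so that $r+1\le2^I\le2r$ and $3^I\le4r^2$. Set $X_b=X_b^{I+1}$.

*(a)* Let $L_i=(3^i-1)/2$. We claim that every vertex of $G[X_b^i]$ has distance at most $L_i$ from $b$ in that graph. For the step from $i$ to $i+1$, we reach a constituent $X_a^i$ from $b$ in at most $L_i+1$ steps, and then any of its vertices in at most $2L_i$ more. As $3L_i+1=L_{i+1}$ and $L_{I+1}\le6r^2$, this proves (a).

*(b)* Let $w=\mathrm{wcol}_{8r^2}(G)$ be attained by the injective level function $o$. Let $p_i=\max_v|\{a\mid v\in X^i_a\}|$. Fix $i\le I$ and let $\mu(a)$ be the $o$-smallest vertex of $X_a^i$.

In any nonempty set $A\subseteq V(H_i)$, choose $a$ with $o(\mu(a))$ largest. Suppose $b\in A$ equals $a$ or is adjacent to it. Then $G[X_a^i\cup X_b^i]$ contains a path from $\mu(a)$ to $\mu(b)$ of length at most $4L_i+1\le8r^2$, and $\mu(b)$ is $o$-smallest on this path. So $X_b^i$ meets $W^o_{8r^2}(\mu(a))$, which leaves at most $wp_i$ possibilities for $b$.

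Thus $H_i$ has degeneracy at most $wp_i-1$, and $p_{i+1}\le wp_i^2$. From $p_0=1$ we get $p_i\le w^{2^i-1}$, so $p_{I+1}\le w^{4r}=p$.

*(c)* We claim:

> (∗) Every path with at most $2^i$ vertices is contained in $X_a^i$ for some vertex $a$ of the path.

This is clear for one-vertex paths. A longer path with at most $2^{i+1}$ vertices splits into two disjoint nonempty paths with at most $2^i$ vertices each. By induction they lie in $X^i_a$ and $X_b^i$, where $a$ and $b$ are on the respective parts. Then $a$ and $b$ are adjacent in $H_i$, and without loss of generality $b\in H_i^\downarrow(a)$. The whole path lies in $X_b^{i+1}$, which proves (∗).

For a vertex $v$, let $A=\{a\mid v\in X_a^I\}$. By (∗), the sets $X^I_a$ with $a\in A$ cover the ball of radius $r$ around $v$. The set $A$ is a clique of $H_I$. If $b\in A$ minimises $\ell_{H_I}$, then $X_b$ contains all these sets.

*(d)* Let $H$ join each $b$ to all other vertices of $X_b$, and put $\ell=\ell_H$. By (b), any $j$ vertices span at most $j(p-1)$ edges of $H$, so $H$ has degeneracy at most $2(p-1)$. Let a path witness $u\in W_r^\ell(v)$. By (∗) it lies in $X_b$ for some $b$ on the path. Then $v\in X_b$, and $u\in H^\downarrow(b)$ because $u\in X_b$ and $\ell(u)\le\ell(b)$. This leaves at most $p(2p-1)$ possibilities for $u$.

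The function $o$ occurs only in the analysis, so the construction commutes with isomorphisms. Each $H_i$ is obtained in time $O((n+m)p^2)$ by scanning the vertices and edges of $G$ and removing duplicates by radix sort. The other steps fit within the same bound. □

## B Proof for Hub Encoding

Call a tuple of length at most $k$ *tight* if every two of its entries are equal or adjacent. Tight tuples are vertices of the encoding, because all entries are hubs of an entry of largest level.

Fix an iteration $\tau$. A *query* has variables $1,\dots,j$, with $j\le k$, and a finite list of constraints $(Q,f)$. Here $Q$ is a nonempty tuple of distinct variables and $f$ is a real function on colours. For $h:[j]\to V(G)$, put $f[h(Q)]=f(\chi^\tau(h(Q)))$ if $h(Q)$ is tight, and $f[h(Q)]=0$ otherwise. The *graph* $F$ of the query joins two variables if they occur in a common constraint.

**Lemma 2.** *Let $F$ be connected and let $Q_0$ be the tuple of one of the constraints. For tight $u$ of the same length, $\chi^{\tau+2k}(u)$ determines*
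$$S(u)=\sum_{h:\,h(Q_0)=u}\ \prod_{(Q,f)}f[h(Q)].$$

*Proof.* Call $h$ *admissible* if every $h(Q)$ is tight. Only admissible maps contribute to $S(u)$.

An *elimination tree* of a connected graph consists of a root together with elimination trees of the components left by deleting that root. A map $h$ orders the variables $x$ lexicographically by $(\ell(h(x)),x)$. Say that $h$ *fits* an elimination tree of $F$ if every parent precedes its children in this order. Each $h$ fits exactly one tree, since the root must be the first variable and the same holds recursively. It thus suffices to fix a tree $R$ and determine the part $S_R(u)$ of the sum contributed by maps that fit $R$.

Let $F_x$ consist of $x$ and its descendants in $R$. This set is connected in $F$. Let $A_x$ be the set of its neighbours outside $F_x$, and let $B_x=A_x\cup\{x\}$. The definition of an elimination tree gives three facts.

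- All members of $A_x$ are proper ancestors of $x$.
- If $y$ is the parent of $x$, then $y\in A_x\subseteq B_y$.
- Each $Q$ is a clique of $F$, so it is contained in $B_x$ for its deepest member $x$.

Form a tree $D$ as follows. It has a node $B_x$ for each variable $x$. For each $x$ with parent $y$ it has a node $A_x$, with edges from $B_x$ and from $B_y$. For each constraint it has a leaf $Q$, with an edge from one $B_x$ that contains $Q$. Write the sets $A_x$ and $B_x$ as increasing tuples. Every edge then leads from a tuple $Z$ to a tuple $Z\circ\sigma$, and we label it as in Definition 2. By the second fact, the nodes containing any given variable form a subtree. Consequently, every homomorphism $g$ from $D$ to the encoding that preserves edge labels and directions has the form $Z\mapsto h(Z)$ for a unique $h$.

Conversely, let $h$ be admissible and fit $R$. For $y\in A_x$, the graph $F$ has a path from $x$ to $y$ whose vertices other than $y$ lie in $F_x$. Its image under $h$, with consecutive repetitions removed, is a walk of length less than $k$. Since $y$ is an ancestor of all of $F_x$, the level of $h(y)$ is smallest on this walk. The walk contains a path with the same ends, so $h(y)\in W(h(x))$. Thus $h(B_x)$ and its subtuples are vertices of the encoding, and $h$ defines a homomorphism $g$.

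Whether $h$ fits $R$ can be read from the labels of the vertices $g(B_x)$, as $B_x$ contains both $x$ and its parent. Tightness can be read from the labels of the vertices $g(Q)$. So $S_R(u)$ is a sum, over all $g$ with $g(Q_0)=u$, of a product with one weight per node of $D$. Each weight depends only on the colour $\chi^\tau$ of the image of that node.

Root $D$ at $Q_0$. Its height is at most $1+2(k-1)+1=2k$. Consider the weighted sum for a subtree of height $d$ whose root is mapped to a vertex $x$ of the encoding. It equals the weight of the root times one factor per child. That factor is the sum of the child's values over the edges at $x$ with the right label and direction. By induction on $d$, the weighted sum is determined by $\chi^{\tau+d}(x)$. □

*Proof of Theorem 1, part 1.* The transformation is structural because $\ell$ commutes with isomorphisms. Lemma 1 gives $|W(v)|\le2w^{8k}$, and each tuple has $O(1)$ outgoing edges. This proves the size bound.

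To find the hubs, run a breadth-first search of depth $k$ from each $u$ among the vertices of level at least $\ell(u)$. A vertex $v$ is visited by $|W(v)|$ of these searches. Duplicate tuples and adjacency tests are handled by radix sort. Since $m\le wn$, the time bound follows.

*Part 2.* We use induction on $t$.

**Base case:** The edges from $u$ to its entries deliver their features in one iteration.

**Induction hypothesis:** For $\tau=1+2kt$, the colouring $\chi^\tau$ determines $c^t$ on ordered cliques.

**Induction step:** Let $u$ have length $i$. Let $\theta$ be a type of length $j\ge i$ whose adjacency graph $F_\theta$ is connected and complete on $[i]$. Write $\theta(Q)$ for the colour that $\theta$ prescribes for an ordered clique $Q$ of $F_\theta$. With brackets denoting indicators, the number of motifs with prefix $u$ and type $\theta$ is
$$\sum_{h:\,h(1,\dots,i)=u}\ \prod_Q\big[h(Q)\text{ is an ordered clique of colour }\theta(Q)\big]\prod_{\{x,y\}}\Big(1-\big[(h(x),h(y))\text{ is tight}\big]\Big).$$
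The second product ranges over the non-edges of $F_\theta$. It forces their images to be distinct and non-adjacent. By the hypothesis, every factor of the first product has the form $f[h(Q)]$. Expanding the second product gives a signed sum of queries whose graphs contain $F_\theta$ and are therefore connected. Lemma 2 with $Q_0=(1,\dots,i)$ shows that $\chi^{\tau+2k}(u)$ determines the number for every $\theta$. It therefore determines $c^{t+1}(u)$.

*Part 3.* We show by induction that the CWL colour of a cell after $t$ iterations is determined

- by $c^t(u)$, if the cell is a clique and $u$ is any ordering of it;
- by $\mathrm{tp}^t(x)$, if the cell is a cycle of length at least four and $x$ lists it in cyclic order.

This holds for $t=0$. Assume it holds for $t$.

A cycle of length at least four lies on no boundary. Its new colour depends only on its old colour and those of its edges. These are determined by $\mathrm{tp}^t(x)$ and hence by $\mathrm{tp}^{t+1}(x)$.

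For a clique, $c^{t+1}(u)$ determines $\mathrm{tp}^t(u)$, which gives the old colours of the clique and of its boundary. A cell $d$ with this clique on its boundary is either a clique with one more vertex or, if $u$ is an edge, a cycle. In the first case $d$ corresponds to exactly one motif $(u,y)$. In the second it corresponds to exactly one motif with prefix $u$ that lists $d$ in cyclic order. The type of a motif tells whether it represents such a cell. By the hypothesis it also gives the old colours of that cell and of its boundary. So $c^{t+1}(u)$ determines the new colour.

The multiset of the colours $c^{t+1}(v)$, for $v\in V(G)$, determines the multiset of the types $\mathrm{tp}^t(x)$ of all motifs. A clique cell with $j$ vertices is listed by $j!$ motifs, and a cycle cell by $2j$. Hence this multiset determines the CWL histogram after $t$ iterations. By part 2, so does the WL histogram after $1+2k(t+1)$ iterations.

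For strictness, compare the cycle $C_{2k+2}$ with two disjoint copies of $C_{k+1}$, all features being equal. Both graphs are 2-regular and their $k$-lifts have only vertices and edges, so CWL does not distinguish them. Both are vertex-transitive, so $\ell$ is constant and $W(v)$ is the ball of radius $k$. The first encoding contains all pairs of vertices, while the second contains only half of them. □

## C Proof for Splitter Encoding

The bound on critical vertices below is known [11, 22]. We include a proof for completeness.

**Lemma 3.** *If $U'\subseteq U$, then $\mathrm{rk}(U')\le\mathrm{rk}(U)$. There is an increasing function $f$, depending only on $\rho$, such that a set of rank $s\geq 1$ has at most $f(s)$ critical vertices.*

*Proof.* For the first claim we use induction on $|U|$. Let $v\in U'$, and let $B'\subseteq B$ be its balls of radius $\rho$ in $G[U']$ and $G[U]$. Choose $z\in B$ with $\mathrm{rk}(B\setminus\{z\})<\mathrm{rk}(U)$. Put $z'=z$ if $z\in B'$, and $z'=v$ otherwise. Then $B'\setminus\{z'\}\subseteq B\setminus\{z\}$, so by induction its rank is less than $\mathrm{rk}(U)$. As $v$ was arbitrary, the claim follows.

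Let $f(1)=1$ and $f(s)=(\rho+1)f(s-1)(1+f(s-1))$. We show that every $U$ of rank at least $s$ has a subset $Y$ of rank at least $s$ with $|Y|\le f(s)$. This suffices: for $s=\mathrm{rk}(U)$, monotonicity puts every critical vertex in $Y$.

For $s=1$ take any single vertex. For $s\ge2$ there is a ball $B=N^U_\rho(v)$ with $\mathrm{rk}(B\setminus\{z\})\ge s-1$ for all $z\in B$. Choose $Y_z\subseteq B\setminus\{z\}$ of rank at least $s-1$ and size at most $f(s-1)$. Form $Y$ from $Y_v\cup\bigcup_{z\in Y_v}Y_z$ by adding, for each of its vertices, a shortest path to $v$ in $G[B]$. Then $|Y|\le f(s)$ and $Y=N_\rho^Y(v)$. For $z\in Y$, the set $Y\setminus\{z\}$ contains $Y_z$ if $z\in Y_v$, and it contains $Y_v$ otherwise. Hence $\mathrm{rk}(Y)\ge s$. □

*Proof of Theorem 2.* The construction makes no choices, so it is structural. Let $G$ have rank at most $s$. By Lemma 1(a), each $X_b$ is a ball of radius $\rho$ in $G[X_b]$, so it has a critical vertex. For a child $\beta$ of $\alpha$ we have $\mathrm{rk}(U_\beta)<\mathrm{rk}(X_\beta)\le\mathrm{rk}(U_\alpha)$. The tree therefore has depth at most $s$, and $U_\alpha=\emptyset$ at depth $s$.

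*Size.* Let $n_j$ be the number of pairs $(\alpha,v)$ at depth $j$, and let $p=\mathrm{wcol}_{8r^2}(G)^{4r}$. Lemmas 1 and 3 give $n_{j+1}\le f(s)\,p\,n_j$. Each tree node has at least one pair. Each pair has one edge to its node and at most one to the previous depth. For bounded $s$ the size is thus $O(np^s)$, which gives both bounds.

*Time.* The covers are computed by Lemma 1. A pair $(\beta,v)$ fails to be interior exactly when, in $G[X_\beta]$, the vertex $v$ is within distance $r-1$ of a vertex with a neighbour in $U_\alpha\setminus X_\beta$. One breadth-first search per node finds these pairs. So far the time is $np^{O(1)}$.

On graphs of rank at most $s$, being critical is expressed by a fixed first-order formula, obtained by unfolding the definition of rank. The vertices satisfying a fixed formula can be listed in linear time on classes of bounded expansion [10, 17], and in time $O(n^{1+\varepsilon})$ on nowhere dense classes [24]. We apply this to the graphs $G[X_b]$. They belong to the subgraph closure of the class and have $O(np^s)$ vertices in total. This gives the time bounds.

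*Expressiveness.* For $v\in X_\alpha$, let $\lambda_\alpha(v)$ consist of $\lambda(v)$ and the labels of the pairs $(\alpha',v)$ along the path from the root to $\alpha$. It is determined by $\chi^s(\alpha,v)$.

A *pattern* is a connected graph $F$ with no path of more than $r$ edges, together with a root $x_0$ and a real weight function $g_x$ for each vertex $x$. For $v\in U_\alpha$ let
$$\hom(F,\alpha,v)=\sum_h\ \prod_{x\in V(F)}g_x\big(\lambda_\alpha(h(x))\big),$$
where $h$ ranges over the homomorphisms $F\to G[U_\alpha]$ with $h(x_0)=v$. Put $\tau_j=s+3(s-j)$. We show by downward induction on $j$ that, for $\alpha$ at depth $j$ and $v\in U_\alpha$, the colour $\chi^{\tau_j}(\alpha,v)$ determines $\hom(F,\alpha,v)$ for all patterns $F$.

**Base case:** At depth $s$ the sets $U_\alpha$ are empty.

**Induction hypothesis:** The claim holds at depth $j+1$.

**Induction step:** By Lemma 1(c), and because every $X_b$ has a critical vertex, there is a child $\beta$ of $\alpha$ such that $(\beta,v)$ is interior. Take any such $\beta$ and write $z=z_\beta$. Every $h$ in the sum maps into $N_r^{U_\alpha}(v)\subseteq U_\beta\cup\{z\}$.

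Split the sum according to $Z=h^{-1}(z)$. This is an independent set of $F$ that contains $x_0$ if and only if $v=z$. Each component $K$ of $F-Z$ becomes a pattern for $\beta$ as follows. Keep its weights, but multiply the weight of each vertex that has a neighbour in $Z$ by the indicator of adjacency to $z$. The new weights are functions of $\lambda_\beta$. Root $K$ at $x_0$ if it contains $x_0$, and arbitrarily otherwise. The contribution of $Z$ is
$$\prod_{x\in Z}g_x(\lambda_\alpha(z))\ \prod_{K\ni x_0}\hom(K,\beta,v)\ \prod_{K\not\ni x_0}\ \sum_{y\in U_\beta}\hom(K,\beta,y).$$

The neighbours of the vertex $\beta$ are the pairs $(\beta,y)$, and the label of $(\beta,z)$ singles it out. By the hypothesis, $\chi^{\tau_{j+1}+1}(\beta)$ determines $\lambda_\alpha(z)$ and all the sums over $y$. Hence $\chi^{\tau_{j+1}+2}(\beta,v)$ determines $\hom(F,\alpha,v)$. The vertex $(\alpha,v)$ recognises its interior neighbours at depth $j+1$ by their labels, so one more iteration completes the step.

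We have $\tau_0=4s$. A graph of treedepth at most $q$ has no path with $2^q$ vertices. Take indicators of features as weights and sum over $v\in V(G)$. This shows that the histogram of $\chi^{4s}$ determines the number of homomorphisms from every connected coloured graph of treedepth at most $q$. Counts from disconnected graphs are products of these. Grohe's theorem completes the proof. □

*Proof of Corollary 2.* Fix two input graphs. Only finitely many colours and multiplicities occur in them. So a multiset of definable colours, taken over $j$ vertex variables, can be described with $j$ further nested counting quantifiers.

By induction, each colour of δ-$k$-WL after $t$ iterations is defined on both graphs by a formula of rank $t$. The histogram is then described in rank $t+k$.

For a standard policy, a subgraph is indexed by a vertex or an edge, and hence by at most two variables. Indexing by ordered edges counts every subgraph twice, which loses nothing. Membership, adjacency, and root marks in a subgraph are definable in rank $d$, where $d$ is the ego-network radius, or zero for the deletion policies. An iteration of DSS-WL quantifies over at most one neighbour and one index, so it adds at most three to the rank. The output adds at most three more.

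Thus Theorem 2 applies with $q=\max\{t+k,\ d+3t+3\}$. □

## D Proof for the Lower Bound

Let $\mathsf C^j$ be counting logic with $j$ variables and unrestricted quantifier rank. We use four known results.

- **(F1)** A subgraph-closed class that is not nowhere dense contains, for some $a\ge1$ and all $N$, the graph $G_N$ obtained by subdividing every edge of $K_N$ exactly $a$ times [10, 20]. (If this holds with $a=0$, the class contains all graphs, and we take $a=1$.)
- **(F2)** Fix $s$ and let $N$ be sufficiently large. Every subgroup of $\mathrm{Sym}(N)$ of index less than $\binom Ns$ contains all even permutations that fix some set of fewer than $s$ points pointwise [8, Theorem 5.2B].
- **(F3)** If a homomorphic image of $F$ has treewidth at least $j\ge2$, then there are $\mathsf C^j$-equivalent graphs with different numbers of subgraphs isomorphic to $F$ ([21, Theorem 1.3] together with [7]).
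- **(F4)** There is a constant $\gamma$ such that, for every $j\ge2$, some connected graph with at most $\gamma j$ edges has treewidth at least $j$. Bounded-degree expanders provide such graphs [14].

For a graph $J$ on $[N]$, define features $\lambda_J$ on $G_N$. The subdivision vertices of the non-edges of $J$ get feature 0, and all other vertices get feature 1.

**Lemma 4.** *Fix $s\ge2$ and let $N$ be sufficiently large. Let $T$ be structural with $|V(T(G_N))|<\binom Ns$. If $J$ and $J'$ are $\mathsf C^{2s}$-equivalent graphs on $[N]$, then WL does not distinguish $T(G_N)$ with features $\lambda_J$ from $T(G_N)$ with features $\lambda_{J'}$.*

*Proof.* The group $\mathrm{Sym}(N)$ acts faithfully on $G_N$. Let $\Gamma$ be the group of label-preserving automorphisms of $T(G_N)$ that extend one of these maps. By Definition 1, the restriction $\Gamma\to\mathrm{Sym}(N)$ is onto. Let $\Omega$ be the set of vertex orbits of its kernel. Then $\mathrm{Sym}(N)$ acts on $\Omega$.

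For $o,o'\in\Omega$, let $M(o,o')$ be the number of neighbours in $o'$ of a vertex in $o$. If edges are labelled, we count separately for each label and direction. The action preserves $M$ and the sizes $|o|$. The kernel fixes $V(G_N)$ pointwise, so the WL colouring for $\lambda_J$ is constant on each $o$. Call this colour $\chi_J^t(o)$. It satisfies
$$\chi^t_{\pi J}(\pi o)=\chi_J^t(o)\qquad\text{for all }\pi\in\mathrm{Sym}(N).$$

The stabiliser of $o$ has index less than $\binom Ns$. By (F2), $o$ has a *support*: a tuple $x$ of fewer than $s$ distinct points such that every even permutation fixing $x$ also fixes $o$. Let $\mathrm{type}(J,x)$ be the set of $\mathsf C^{2s}$-formulas that $x$ satisfies in $J$. We claim that, for fixed $t$, $o$, and support $x$, the colour $\chi^t_J(o)$ depends on $J$ only through $\mathrm{type}(J,x)$.

**Base case:** The initial colour is independent of $J$ unless $o$ is a single subdivision vertex, say between $i$ and $j$. In that case both $i$ and $j$ occur in $x$. Otherwise a 3-cycle on a missing one and two points outside $x$ and $\{i,j\}$ would fix $x$ and move $o$. So the type of $x$ gives the feature.

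**Induction hypothesis:** The claim holds for $t$.

**Induction step:** The old colour of $o$ is covered by the hypothesis. Let $\pi$ be a uniformly random even permutation that fixes $x$. Since $M(o,\pi o')=M(o,o')$, the number of neighbours of colour $c$ of a vertex in $o$ equals
$$\sum_{o'\in\Omega}M(o,o')\,\Pr_\pi\big[\chi_J^t(\pi o')=c\big].\tag{1}$$
Fix $o'$ and a support $y$ of it. By the hypothesis, $\chi_J^t(\pi o')=\chi^t_{\pi^{-1}J}(o')$ is a fixed function of $\mathrm{type}(\pi^{-1}J,y)=\mathrm{type}(J,\pi y)$.

At least two points lie outside $x$ and $y$, so the parity of $\pi$ places no restriction on $\pi y$. Hence $\pi y$ is uniformly distributed over the tuples $y'$ for which $(x,y')$ has the same equality pattern as $(x,y)$. On $N$-vertex graphs each type is defined by a single formula. As $x$ and $y$ together have at most $2s$ entries, the number of these tuples $y'$ of any given type is expressible by a $\mathsf C^{2s}$-formula about $x$. So $\mathrm{type}(J,x)$ determines (1), which completes the induction.

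Finally, the total number of vertices of colour $c$ is given by (1) with $|o'|$ in place of $M(o,o')$ and with $x$ empty. By the same argument, it depends only on the $\mathsf C^{2s}$-sentences that hold in $J$. □

*Proof of Theorem 3.* Take $a$ from (F1) and $\gamma$ from (F4). Let $k$ be so large that $s=\lfloor k/(4\gamma(a+1))\rfloor\ge2$. By (F4), some connected graph of treewidth at least $2s$ has at most $2\gamma s$ edges. A closed walk that traverses each edge twice shows that this graph is a homomorphic image of a cycle $C_L$ with $L\le4\gamma s$.

By (F3) there are $\mathsf C^{2s}$-equivalent graphs $J$ and $J'$ with different numbers of $L$-cycles. They have the same order, and adding equally many isolated vertices to both preserves these properties. For every sufficiently large $N$ we may therefore take their vertex set to be $[N]$.

Every cycle of $G_N$ is induced, because every edge has an end of degree two. The $L$-cycles of $J$ correspond exactly to the cycles of length $L(a+1)\le k$ in $G_N$ on which $\lambda_J$ is constantly 1. After two iterations, the CWL colour of a cell tells whether it is such a cycle. So CWL with $k$-IC distinguishes $(G_N,\lambda_J)$ from $(G_N,\lambda_{J'})$.

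Lemma 4 now forces $|V(T(G_N))|\ge\binom Ns$ for all sufficiently large $N$. The graph $G_N$ has $n\le aN^2$ vertices, so $\binom Ns\ge n^{s/3}$ for large $N$. Since $s\ge k/(8\gamma(a+1))$, the theorem holds with $c=1/(24\gamma(a+1))$. □
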